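\documentclass[fleqn]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Chat}{\widehat{\mathbb{C}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\coloneq}{\mathrel{\mathop:}=}
\DeclareMathOperator{\interior}{int}

\title{Elementary proofs of three properties of\\ Faber--Walsh polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Faber--Walsh polynomials are defined for compact sets with connected
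complement and finitely many components, none of them a point.  S\`ete and
Liesen proved that, after normalization at a point outside the set, they are
asymptotically optimal.  We derive this theorem in full generality from the
maximum principle, without kernel expansions, estimates of contour integrals, or
results on capacity.  The proof also shows that the normalized polynomial of
degree $k$ is optimal up to a factor $\cO(k)$.  In addition, we give short direct
proofs of the theorems of S\`ete and Liesen which identify the Faber--Walsh
polynomials of degree $kn$, $n \geq 2$, with cyclically ordered foci: as
transplanted Faber polynomials for disconnected pre-images of a simply connected
set under $\alpha z^n + \alpha_0$, and as Chebyshev polynomials for $n$
symmetrically placed radial intervals.
\end{abstract}


\section{Introduction}

The Faber polynomials of a simply connected compact set~\cite{Faber1903} are
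obtained from the powers of its exterior Riemann map.  For a set $E$ with several
components, Walsh replaced this map by a conformal map $\Phi$ onto a lemniscatic
domain~\cite{Walsh1956}, and the powers by certain polynomials $u_k$ that vanish
at the foci of that domain~\cite{Walsh1958}.  This leads to the
\emph{Faber--Walsh polynomials} $b_k$; see Section~\ref{sect:FW} for the
assumptions on $E$ and the definitions.

S\`ete and Liesen~\cite{SeteLiesen2017} proved three principal results about
these polynomials.  The most general one, which we regard as the main theorem,
says that the polynomials $b_k / b_k(z_0)$, $z_0 \notin E$, are asymptotically
optimal~\cite[Proposition~3.6]{SeteLiesen2017}; see also the earlier
report~\cite{Sete2013}.  The other two relate the $b_k$ for certain polynomial
pre-images to Faber and Chebyshev
polynomials~\cite[Theorems~3.3 and~4.2]{SeteLiesen2017}.

The proof of the main theorem in~\cite{SeteLiesen2017} imports three facts.  The
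first is a two-sided bound for $b_k / (u_k \circ \Phi)$ on level curves, quoted
from~\cite[p.~253]{Suetin1998}.  It is proved in~\cite[Section~3.2]{Sete2013} by
expanding the regular part of the generating kernel in an interpolation series
and estimating its coefficients by contour integrals.  (Contour integrals over
level curves are also the source of the recent upper bounds
in~\cite{ChoiLim2026}.)  The second is the formula for the asymptotic convergence
factor in terms of the Green's function, obtained from the Bernstein--Walsh
inequality and its asymptotic sharpness for Fekete
polynomials~\cite[Theorem~5.5.7]{Ran95}.  The third is the lower bound for monic
polynomials in terms of the capacity~\cite[Theorem~5.5.4]{Ran95}.

We show that the maximum principle is enough.  The difference
$b_k - u_k \circ \Phi$ vanishes at infinity, so that its bound \emph{decreases}
by a definite factor as we pass from $E$ to a level curve.  The norm of the
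polynomial $b_k$ can only \emph{increase}.  Comparing the two gives a linear
inequality for $\norm{b_k}_E$, and the whole theorem follows from its solution,
including the formula for the convergence factor.  We are not aware of an earlier
use of this argument for Faber--Walsh polynomials, although its ingredients are
classical.  Walsh's results are needed only to define the objects in the
statement, and no result of~\cite{SeteLiesen2017} is assumed.

Section~\ref{sect:FW} contains the definitions, and Section~\ref{sect:optimal}
the proof of the main theorem.  In Section~\ref{sect:preimages} we prove the two
theorems on pre-images, together with the formula for the conformal map on which
they depend.


\section{Lemniscatic maps and Faber--Walsh polynomials}
\label{sect:FW}

Throughout, $E \subseteq \C$ is a compact set with $N \geq 1$ components, none a
single point, whose complement $\cK \coloneq \Chat \setminus E$ in the extended
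plane is connected.  We write $\norm{\cdot}_S$ for the maximum norm on a compact
set $S$.  A \emph{lemniscatic domain} is a set
\begin{equation*}
\cL = \{ w \in \Chat : \abs{U(w)} > \mu \}, \qquad
U(w) = \prod_{j=1}^N (w - a_j)^{m_j},
\end{equation*}
with $\mu > 0$, distinct \emph{foci} $a_j \in \C$, and exponents $m_j > 0$ of sum
$1$.

\begin{theorem}[{\cite[Theorems~3 and~4]{Walsh1956}}] \label{thm:walsh}
There is exactly one pair consisting of a lemniscatic domain $\cL$ and a
conformal bijection $\Phi : \cK \to \cL$ with $\Phi(z) = z + \cO(1/z)$ at
infinity.
\end{theorem}

The map $\Phi$ is the \emph{lemniscatic map} of $E$.  We set
\begin{equation*}
G(z) \coloneq \abs{U(\Phi(z))} / \mu \quad \text{for } z \in \C \setminus E,
\qquad G(z) \coloneq 1 \quad \text{for } z \in E.
\end{equation*}
Then $G > 1$ outside $E$, and $G(z) \to \infty$ as $z \to \infty$.  For
$\sigma > 1$, the set $\{ G \geq \sigma \} \cup \{ \infty \}$ is the image of the
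compact set $\{ \abs{U} \geq \sigma \mu \} \subseteq \cL$ under $\Phi^{-1}$, and
hence stays away from $E$.  Thus $G$ is continuous on $\C$.  Let
\begin{equation*}
E_\sigma \coloneq \{ G \leq \sigma \} \quad (\sigma \geq 1), \qquad
\Gamma_\sigma \coloneq \{ G = \sigma \} \quad (\sigma > 1).
\end{equation*}
We have $E_1 = E$.  For $\sigma > 1$, the compact set $E_\sigma$ consists of the
level curve $\Gamma_\sigma$ and its interior; it is denoted by
$\overline{\interior(\Gamma_\sigma)}$ in~\cite{SeteLiesen2017}.  Since
$\partial E_\sigma \subseteq \Gamma_\sigma \subseteq E_\sigma$, the maximum
principle gives
\begin{equation} \label{eqn:inner}
\norm{p}_E \leq \norm{p}_{E_\sigma} = \norm{p}_{\Gamma_\sigma}
\quad \text{for every polynomial } p \text{ and every } \sigma > 1.
\end{equation}

Following Walsh~\cite{Walsh1958}, fix any sequence $(\alpha_j)_{j=1}^\infty$ of
foci for which the numbers $N_{k,j} - k m_j$ are bounded, where the
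multiplicities $N_{k,j}$ are defined by
\begin{equation*}
u_k(w) \coloneq \prod_{j=1}^k (w - \alpha_j) = \prod_{j=1}^N (w - a_j)^{N_{k,j}}.
\end{equation*}
There is then a constant $M \geq 1$, independent of $k$, such that
\begin{equation} \label{eqn:uk}
M^{-1} \mu^k G(z)^k \leq \abs{u_k(\Phi(z))} \leq M \mu^k G(z)^k,
\quad z \in \C \setminus E.
\end{equation}
This observation of Walsh~\cite[Lemma~2]{Walsh1958} is verified as follows.
Since $\sum_j (N_{k,j} - k m_j) = 0$, we have
\begin{equation*}
\frac{\abs{u_k(w)}}{\abs{U(w)}^k}
= \prod_{j=1}^N \left( \frac{\abs{w - a_j}}{\abs{U(w)}} \right)^{N_{k,j} - k m_j}.
\end{equation*}
The exponents are bounded, and the $N$ bases are continuous and positive on the
compact set $\{ w \in \Chat : \abs{U(w)} \geq \mu \}$, with value $1$ at
infinity.

The $k$th \emph{Faber--Walsh polynomial} for $E$ and $(\alpha_j)_{j=1}^\infty$ is
\begin{equation*}
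b_k(z) \coloneq \frac{1}{2 \pi i} \int_{\Gamma_\lambda}
\frac{u_k(\Phi(\zeta))}{\zeta - z} \, d\zeta, \qquad \lambda > G(z).
\end{equation*}
Replacing $\Gamma_\lambda$ by a large circle and inserting
$1/(\zeta - z) = \sum_{\ell \geq 0} z^\ell \zeta^{-\ell-1}$, we recover the known
fact~\cite{Sete2013,SeteLiesen2017} that $b_k$ consists of the nonnegative powers
in the Laurent series of $u_k \circ \Phi$ at infinity.  In other words, $b_k$ is
the polynomial with
\begin{equation} \label{eqn:bk}
b_k(z) - u_k(\Phi(z)) = \cO(1/z) \quad \text{as } z \to \infty.
\end{equation}
We will use no other property of $b_k$.


\section{On the asymptotic optimality of Faber--Walsh polynomials}
\label{sect:optimal}

We begin with the form of the maximum principle that we need outside $E$.  For
$d \geq 0$ it is the classical Bernstein--Walsh inequality, with its usual
proof~\cite[Section~4.6]{Walsh1969}.  For $d = -1$ it is a version of the Schwarz
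lemma.

\begin{lemma} \label{lem:max}
Let $\sigma \geq 1$ and let $d$ be an integer.  Suppose that $h$ is analytic in
$\C \setminus E_\sigma$, that $h(z) = \cO(z^d)$ at infinity, and that
$\limsup \abs{h} \leq c$ at every point of $\partial E_\sigma$.  Then
$\abs{h} \leq c \, (G/\sigma)^d$ in $\C \setminus E_\sigma$.
\end{lemma}

\begin{proof}
Near each point of $\cK$, the function $G$ is the modulus of a branch of
$(U \circ \Phi)/\mu$.  This branch has no zeros, and at infinity it has a simple
pole.  Hence $\abs{h} G^{-d}$ is locally the modulus of an analytic function in
$\Chat \setminus E_\sigma$, infinity included.  Since $G = \sigma$ on
$\partial E_\sigma$, the maximum principle gives
$\abs{h} G^{-d} \leq c \sigma^{-d}$.
\end{proof}

The next lemma is the central step.

\begin{lemma} \label{lem:key}
For all $k \geq 1$, both $\norm{b_k}_E$ and
$\sup_{\C \setminus E} \abs{b_k - u_k \circ \Phi}$ are at most $4 M (k+1) \mu^k$.
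\end{lemma}

\begin{proof}
Let $c \coloneq \norm{b_k}_E + M \mu^k$.  By~\eqref{eqn:uk} and~\eqref{eqn:bk},
Lemma~\ref{lem:max} applies to $b_k - u_k \circ \Phi$ with $\sigma = 1$ and
$d = -1$, so that
\begin{equation*}
\abs{b_k - u_k \circ \Phi} \leq c / G \leq c \quad \text{in } \C \setminus E.
\end{equation*}
It therefore suffices to bound $c$.  For $\tau > 1$, the last estimate together
with~\eqref{eqn:inner} and~\eqref{eqn:uk} yields
\begin{equation*}
c - M \mu^k = \norm{b_k}_E \leq \norm{b_k}_{\Gamma_\tau}
\leq M \mu^k \tau^k + c / \tau,
\end{equation*}
that is, $(1 - 1/\tau) \, c \leq M (1 + \tau^k) \mu^k$.  For $\tau = 1 + 1/k$ we
have $1 - 1/\tau = 1/(k+1)$ and $\tau^k < 3$, and thus $c \leq 4 M (k+1) \mu^k$.
\end{proof}

The following notions are due to Eiermann, Niethammer and
Varga~\cite{EiermannNiethammer1983,EiermannNiethammerVarga1985}.

\begin{definition}
Let $\cP_k(z_0)$ be the set of polynomials $p$ of degree at most $k$ with
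$p(z_0) = 1$.  The \emph{asymptotic convergence factor} of a compact set $S$ is
\begin{equation*}
R_{z_0}(S) \coloneq \limsup_{k \to \infty}
\Big( \min_{p \in \cP_k(z_0)} \norm{p}_S \Big)^{1/k}.
\end{equation*}
Polynomials $p_k \in \cP_k(z_0)$, given for all large $k$, are
\emph{asymptotically optimal} on $S$ if $\norm{p_k}_S^{1/k} \to R_{z_0}(S)$.
\end{definition}

We now prove the main theorem, which
is~\cite[Proposition~3.6]{SeteLiesen2017}.  The assertions about $E$ itself are
the case $\sigma = 1$ of~\eqref{eqn:main2}.

\begin{theorem} \label{thm:main}
Let $E$ and $(\alpha_j)_{j=1}^\infty$ be as in Section~\ref{sect:FW}, let
$z_0 \in \C \setminus E$, and let $\sigma_0 \coloneq G(z_0)$, so that
$z_0 \in \Gamma_{\sigma_0}$.  Then $b_k(z_0) \neq 0$ for all large $k$, and
\begin{align}
\lim_{k \to \infty}
\Big( \frac{\norm{b_k}_{\Gamma_\sigma}}{\abs{b_k(z_0)}} \Big)^{1/k}
&= \frac{\sigma}{\sigma_0} && \text{for all } \sigma > 1, \label{eqn:main1} \\
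\lim_{k \to \infty}
\Big( \frac{\norm{b_k}_{E_\sigma}}{\abs{b_k(z_0)}} \Big)^{1/k}
&= \frac{\sigma}{\sigma_0} = R_{z_0}(E_\sigma)
&& \text{for } 1 \leq \sigma \leq \sigma_0. \label{eqn:main2}
\end{align}
In particular, the polynomials $b_k / b_k(z_0)$ are asymptotically optimal on $E$
and on every $E_\sigma$ with $1 < \sigma \leq \sigma_0$.
\end{theorem}

\begin{proof}
Let $\sigma > 1$.  By~\eqref{eqn:uk} and Lemma~\ref{lem:key},
\begin{equation} \label{eqn:twosided}
M^{-1} \sigma^k - 4 M (k+1) \leq \frac{\abs{b_k(z)}}{\mu^k}
\leq M \sigma^k + 4 M (k+1), \quad z \in \Gamma_\sigma.
\end{equation}
Hence $\abs{b_k}^{1/k} \to \sigma \mu$ uniformly on $\Gamma_\sigma$.  In
particular $\abs{b_k(z_0)}^{1/k} \to \sigma_0 \mu > 0$, and~\eqref{eqn:main1}
follows.

Now let $1 \leq \sigma \leq \sigma_0$.  Every $p \in \cP_k(z_0)$ satisfies
$1 \leq \norm{p}_{E_\sigma} (\sigma_0 / \sigma)^k$.  This is trivial for
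$\sigma = \sigma_0$, and otherwise it is Lemma~\ref{lem:max} with $d = k$.  Thus,
for large $k$,
\begin{equation} \label{eqn:squeeze}
\frac{\sigma}{\sigma_0}
\leq \Big( \min_{p \in \cP_k(z_0)} \norm{p}_{E_\sigma} \Big)^{1/k}
\leq \Big( \frac{\norm{b_k}_{E_\sigma}}{\abs{b_k(z_0)}} \Big)^{1/k}.
\end{equation}
The upper limit of the right-hand side is at most $\sigma / \sigma_0$,
by~\eqref{eqn:inner} and~\eqref{eqn:main1} if $\sigma > 1$, and by
Lemma~\ref{lem:key} if $\sigma = 1$.  This proves~\eqref{eqn:main2}.
\end{proof}

Note that the proof gives more than the $k$th root asymptotics.  From
Lemma~\ref{lem:key}, \eqref{eqn:twosided} and~\eqref{eqn:squeeze} we read off, for
fixed $z_0$ and $k \to \infty$,
\begin{equation*}
\frac{\norm{b_k}_E}{\abs{b_k(z_0)}}
\leq (4 M^2 + o(1)) \, k \, \sigma_0^{-k}
\leq (4 M^2 + o(1)) \, k \min_{p \in \cP_k(z_0)} \norm{p}_E,
\end{equation*}
with no assumption on the smoothness of $\partial E$.  We do not claim that the
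factor $k$ is sharp.  It comes from the choice $\tau = 1 + 1/k$, a standard device
that is familiar from Kreiss-type estimates; cf.~\cite{TohTrefethen1999}.  Deeper
methods give better norm bounds for the classical Faber
polynomials~\cite{KovariPommerenke1967} and for the Chebyshev polynomials of
$E$~\cite{Andrievskii2017}.


\section{Faber--Walsh polynomials on polynomial pre-images}
\label{sect:preimages}

In this section, which is independent of Section~\ref{sect:optimal}, we prove the
other two principal results of~\cite{SeteLiesen2017}.

\subsection{The relation to Faber polynomials}

Let $\Omega \subseteq \C$ be compact and connected, not a single point, and with
connected complement.  Let $\tPhi$ be the conformal map of
$\Chat \setminus \Omega$ onto $\{ \abs{w} > 1 \}$ with $\tPhi(\infty) = \infty$
and $\tPhi'(\infty) > 0$.  The Faber polynomials $F_k$ of $\Omega$ are defined by
$F_k(\zeta) - \tPhi(\zeta)^k = \cO(1/\zeta)$ at infinity.

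The next result is~\cite[Theorem~3.3]{SeteLiesen2017}, where it is assumed in
addition that $\Omega$ is symmetric about the real line, that $\alpha > 0$, and
that $\alpha_0$ is real and to the left of $\Omega$.  Its difficulty lies in
finding the lemniscatic map.  In~\cite[Theorem~3.1]{SeteLiesen2016} the map is
built in a sector and then continued by Schwarz reflection.  Schiefermayr and
S\`ete~\cite[Proposition~3.6]{SchiefermayrSete2022} removed the additional
assumptions, using the critical points and periods of the Green's function.  We
obtain their formula at once from the $n$th root transform of the theory of
univalent functions; see, e.g.,~\cite[Section~2.1]{Duren1983}.  The final
comparison of polynomial parts is the same as in~\cite{SeteLiesen2017}.

\begin{theorem} \label{thm:faber}
Let $P(z) = \alpha z^n + \alpha_0$ with $n \geq 2$, $\alpha \neq 0$ and
$\alpha_0 \notin \Omega$, and put
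\begin{equation*}
t \coloneq \frac{1}{\alpha \tPhi'(\infty)}, \qquad
Q(w) \coloneq w^n + t \, \tPhi(\alpha_0) = \prod_{j=1}^n (w - a_j).
\end{equation*}
Then $E \coloneq P^{-1}(\Omega)$ has the lemniscatic domain
$\cL = \{ \abs{Q}^{1/n} > \abs{t}^{1/n} \}$, and its Faber--Walsh polynomials for
the sequence $(a_1, \ldots, a_n, a_1, \ldots, a_n, \ldots)$ satisfy
\begin{equation*}
b_{kn}(z) = t^k F_k(P(z)), \quad k \geq 0.
\end{equation*}
\end{theorem}

\begin{proof}
Since $\tPhi$ is univalent, the function
$(\tPhi(\zeta) - \tPhi(\alpha_0)) / (\tPhi'(\infty) (\zeta - \alpha_0))$ is
analytic and free of zeros in the simply connected domain
$\Chat \setminus \Omega$, with value $1$ at infinity.  Let $r$ be its analytic
$n$th root with $r(\infty) = 1$, and define $\Phi(z) \coloneq z \, r(P(z))$ on
$\cK = \Chat \setminus E$.  Then $\Phi(z) = z + \cO(z^{1-n}) = z + \cO(1/z)$, and
taking $n$th powers gives
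\begin{equation} \label{eqn:QPhi}
Q(\Phi(z)) = t \, \tPhi(P(z)).
\end{equation}
Hence $\Phi$ maps $\cK$ into $\cL$.  If $\Phi(z) = \Phi(z')$ for finite $z, z'$,
then $P(z) = P(z')$ by~\eqref{eqn:QPhi}, and division by $r(P(z))$ gives $z = z'$.
For finite $w \in \cL$, choose $z$ with $\tPhi(P(z)) = Q(w)/t$.  Then
$\Phi(z)^n = w^n$ by~\eqref{eqn:QPhi}, so that
$w = \omega \Phi(z) = \Phi(\omega z)$ for some $\omega$ with $\omega^n = 1$.  Thus
$\Phi : \cK \to \cL$ is a conformal bijection.

The assumptions of Section~\ref{sect:FW} are met.  Indeed, the $a_j$ are distinct
because $\tPhi(\alpha_0) \neq 0$.  The set $\cL$ has no bounded component by the
maximum principle for $Q$, so $\cL$ and $\cK$ are connected.  Since $\Omega$ does
not separate $\alpha_0$ from infinity, $((\zeta - \alpha_0)/\alpha)^{1/n}$ has $n$
continuous branches on $\Omega$, and their disjoint images are the components of
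$E$.  Therefore $\Phi$ is the lemniscatic map of $E$.

Finally, $u_{kn} = Q^k$, and so~\eqref{eqn:QPhi} gives
$u_{kn}(\Phi(z)) = t^k F_k(P(z)) + \cO(z^{-n})$.  The assertion now follows
from~\eqref{eqn:bk}.
\end{proof}

\subsection{The relation to Chebyshev polynomials}

The Chebyshev polynomial $T_j(z; E)$ is the unique monic polynomial of degree $j$
with the least maximum norm on $E$.  The following result
is~\cite[Theorem~4.2]{SeteLiesen2017}.  (In the arXiv version of that paper, the
outer exponent $2/n$ in the formula for the foci is misprinted as $n/2$.)  The
proof given there quotes a transplantation theorem for Chebyshev
polynomials~\cite{FischerPeherstorfer2001,KamoBorodin1994}.  All that is needed is
Chebyshev's sign change argument and an average over rotations, which is the
simplest case of the averaging used
in~\cite[Section~5]{ChristiansenSimonZinchenko}.

\begin{theorem} \label{thm:chebyshev}
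Let $n \geq 2$, $0 < C < D$, $\omega = e^{2 \pi i / n}$ and
$E = \bigcup_{j=1}^n \omega^j [C, D]$.  Then the Faber--Walsh polynomials for $E$
and the sequence of foci
\begin{equation*}
\alpha_j = \omega^{j-1} \Big( \frac{D^{n/2} + C^{n/2}}{2} \Big)^{2/n},
\quad j = 1, 2, \ldots,
\end{equation*}
satisfy $b_{kn}(z) = T_{kn}(z; E)$ for all $k \geq 0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:faber} to $\Omega = [-1, 1]$ and
$P(z) = (2 z^n - C^n - D^n) / (D^n - C^n)$.  Here $\tPhi$ is the inverse of
$w \mapsto (w + 1/w)/2$, so that
\begin{equation*}
t = \frac{D^n - C^n}{4}, \quad
\tPhi(\alpha_0) = - \frac{D^{n/2} + C^{n/2}}{D^{n/2} - C^{n/2}}, \quad
Q(w) = w^n - \Big( \frac{D^{n/2} + C^{n/2}}{2} \Big)^2.
\end{equation*}
This gives the stated foci.  The case $k = 0$ is trivial, so let $k \geq 1$.  The
Chebyshev polynomial $T_k$ of the first kind satisfies
$2 T_k = \tPhi^k + \tPhi^{-k}$.  Hence $F_k = 2 T_k$ and
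$b_{kn} = 2 t^k \, T_k \circ P$.  In particular $\norm{b_{kn}}_E = 2 t^k$, and
$b_{kn}$ takes the values $\pm 2 t^k$ alternately at $k+1$ points of $[C, D]$.

Suppose that $q$ is monic of degree $kn$ with $\norm{q}_E < 2 t^k$.  The average
$q_*(z) = \frac{1}{n} \sum_{j=1}^n q(\omega^j z)$ has the same properties and is a
polynomial in $z^n$.  For $x \in [C, D]$, the real part of $b_{kn}(x) - q_*(x)$ is
then a real polynomial in $x^n$ of degree less than $k$ with at least $k$ sign
changes, which is impossible.
\end{proof}


\end{document}
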